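# EVAPORATION OF GAUSSIAN POLICIES IN MIRROR DESCENT INVERSE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent inverse reinforcement learning moves a reward function toward noisy estimates of an expert by Bregman interpolation. Its theory concerns finite action sets, while its continuous control implementation interpolates Gaussian policies under a Tsallis regularizer of index $q$. We ask whether this Gaussian iteration converges. With an exactly known Gaussian expert, it converges for all initial policies and all nonsummable step sizes if $q=1$ or $q\ge2$. For $1<q<2$ the policy can instead *evaporate*: its covariance diverges and the learned reward becomes constant. We find two sharp thresholds in closed form. A constant step size gives global convergence above a critical value and fails to do so below it. Above a critical level of estimation noise, annealed step sizes lead to evaporation almost surely, even from the expert itself. In contrast, $q=2$ tolerates every noise level, and a normalized update converges almost surely for every $q>1$.

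## 1 INTRODUCTION

Inverse reinforcement learning (IRL) seeks a reward that explains an expert's behavior. Regularized IRL (Geist et al., 2019; Jeon et al., 2020) adds a convex regularizer $\Omega$, which prevents constant rewards from explaining every expert, and attaches a reward $\psi_\pi$ to each policy $\pi$. To cope with unreliable estimates $\bar\pi_t$ of the expert, Han et al. (2022) proposed mirror descent adversarial IRL (MD-AIRL). It uses the rewards $\psi_{\pi_t}$, where

$$\pi_{t+1}\in\operatorname*{argmin}_\pi\ \eta_tD_\Omega(\pi\|\bar\pi_t)+(1-\eta_t)D_\Omega(\pi\|\pi_t).\tag{1}$$

Their analysis treats (1) as a linear average of the gradients $\nabla\Omega$, and it recommends step sizes that decrease to zero. Their continuous experiments restrict (1) to Gaussians and vary the Tsallis index $q$. For the Shannon case $q=1$, the restricted update averages natural parameters, so convergence is elementary. For $q>1$, each step is a nonconvex problem on a noncompact family. *For which $q$ does the robustness of mirror descent survive the restriction to Gaussians?*

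It survives at $q=1$ and $q=2$ and fails everywhere between them. For a wide Gaussian, the entropy term of the cost scales as $(\det\Sigma)^{-(q-1)/2}$, and the reward term scales as $(\det\Sigma)^{-1/2}$. If $q<2$, a wide policy therefore gains by becoming wider. Noise weakens the reward term further, until it cannot hold any policy in place.

**Our Contributions.** The results hold in every dimension, for both full and diagonal covariances.

- We derive a formula for the change of $\log\det\Sigma$ in one step, uniform over all policies and estimates (Section 3).
- We determine which indices $q\ge1$ give global convergence with exact estimates, and find the critical step size for the others (Theorem 1).
- We find the critical noise level for $1<q<2$, and prove that $q=2$ has none (Theorems 2 and 3).
- We show that normalizing the densities in (1) removes evaporation (Theorem 4).

## 2 PRELIMINARIES

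**Notation.** The update (1) acts separately on each state, so we fix a state. Actions lie in $\mathbb R^d$. Let $\Pi$ be the family of nondegenerate Gaussians $\mathcal N(m,\Sigma)$, or the subfamily with diagonal $\Sigma$. In the second case, all covariance matrices below are diagonal. Convergence and compactness in $\Pi$ refer to the parameters $(m,\Sigma)$. We write $\varphi=\mathcal N(0,I)$, $z=\Sigma^{-1/2}(a-m)$, $\ell(\pi)=\log\det\Sigma$ and $\langle f,g\rangle=\int fg$.

**Tsallis rewards.** Let $q>1$, $\beta=q-1$ and $A(\pi)=\int\pi^q$. The Tsallis regularizer $\Omega=(A-1)/\beta$ has divergence and reward (Jeon et al., 2020)

$$\beta D_\Omega(\pi\|\hat\pi)=A(\pi)-q\langle\pi,\hat\pi^\beta\rangle+\beta A(\hat\pi),\qquad \psi_\pi=\tfrac q\beta\pi^\beta-A(\pi)-\tfrac1\beta.\tag{2}$$

On $\Pi$ we have $A(\pi)=A(\varphi)(\det\Sigma)^{-\beta/2}$.

**The Gaussian update.** Let $\pi_1\in\Pi$, let the estimates $\bar\pi_t$ be probability densities in $L^q$, and let $\eta_t\in(0,1]$ be deterministic. A minimizing sequence in (1) may spread out indefinitely, so we minimize over $\Pi\cup\{0\}$ and set $\ell(0)=\infty$. Any measurable choice of global minimizer is allowed.

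**Definition 1** (Evaporation). *The sequence $\{\pi_t\}$ evaporates if $\ell(\pi_t)\to\infty$.*

In that case $\sup_a\pi_t(a)\to0$. By (2), the reward converges uniformly to the constant $-1/\beta$, the kind of solution that regularized IRL was designed to exclude.

## 3 GAUSSIAN MIRROR DESCENT AS INFLATION AND CONTRACTION

**Overlap and contraction.** For a function $g$, define

$$F_g(\pi)=A(\pi)-q\langle\pi,g\rangle,\qquad r_g(\pi)=\frac{\langle\pi,g\rangle}{A(\pi)},\qquad K_g(\pi)=\frac{q}{\beta d}\,\frac{\langle(d-|z|^2)\pi,g\rangle}{A(\pi)}.$$

The update (1) minimizes $\Phi_t=\eta_tF_{\bar\pi_t^\beta}+(1-\eta_t)F_{\pi_t^\beta}$. The role of $q=2$ is visible in the exponent of

$$r_g(\pi)=\frac{\varphi(0)}{A(\varphi)}(\det\Sigma)^{(q-2)/2}\int e^{-|z|^2/2}g.\tag{3}$$

The constant in (3) equals $2^{d/2}$ when $q=2$. Let $\partial$ denote the derivative at $u=0$ along the dilation $\Sigma\mapsto e^u\Sigma$. Since $\partial\pi=\frac12(|z|^2-d)\pi$,

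$$\partial F_g=-\tfrac{\beta d}{2}A\,(1-K_g).\tag{4}$$

Thus the policy gains by inflating unless the *contraction* $K_g$ is at least one. All proofs are in Appendix A.

**Lemma 1** (Existence). *Let $0\le g\in L^{q/\beta}$. Then $F_g$ attains its minimum on $\Pi\cup\{0\}$. For $\varepsilon>0$, the sets $\{F_g\le-\varepsilon\}$ and $\{F_g\le1/\varepsilon,\ \langle\pi,g\rangle\ge\varepsilon\}$ are compact in $\Pi$. If $q\ge2$, every iterate of (1) is Gaussian.*

**Lemma 2** (Bounded overlap). *Let $1<q\le2$ and $R=[q(2-q)^{2-q}]^{d/2}$, with $0^0=1$. Then $|r_g|\le R\|g\|_{1/\beta}$ and $|K_g|\le C\|g\|_{1/\beta}$, with $C=C(q,d)$. If $q<2$ and $g\in L^{1/\beta}$, both functions tend to zero as $\pi$ leaves every compact set.*

For a Gaussian target, the landscape is described by the scalar function

$$\Theta(s)=\frac{qs}{1+\beta s}\Big(\frac{qs^\beta}{1+\beta s}\Big)^{d/2}.$$

**Lemma 3** (Gaussian targets). *Let $g=c\,\mathcal N(m_0,S)^\beta$ with $c>0$, and put $p_s=\mathcal N(m_0,sS)$.*

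*(a) Among Gaussians with the same determinant as $p_s$, the unique maximizer of $r_g$ is $p_s$.*

*(b) $K_g(p_s)=c\Theta(s)$. The stationary points of $F_g$ are exactly the $p_s$ with $c\Theta(s)=1$.*

*(c) If $q\ge2$, then $\Theta$ is strictly increasing. If $q<2$, it increases from zero and then decreases to zero, and*

$$\sup_\Pi K_g=c\,\Theta_*,\qquad\Theta_*=\max\Theta=\Theta(s_*),\qquad s_*=\frac{d\beta+2}{d\beta(2-q)}.$$

**Small steps.** For $x=(v,V)$, with $V$ symmetric (or diagonal), put
$$\pi[x]=\mathcal N(m+\Sigma^{1/2}v,\ \Sigma^{1/2}e^V\Sigma^{1/2}).$$
Let $\nabla f(\pi)$ be the gradient of $f(\pi[x])$ at $x=0$, using the Frobenius inner product for $V$. With $\iota=(0,I)$, we have $\partial f=\iota\cdot\nabla f$. Put $G_g=\nabla F_g/A$.

**Lemma 4** (Uniform step). *Let $1<q\le2$. There are $\eta_0>0$ and a positive definite operator $H$ with the following property. If $\pi_t\in\Pi$ and $\eta_t\le\eta_0$, then, with $g=\bar\pi_t^\beta$ and $\kappa=2qd/(2+d\beta^2)$,*

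$$\pi_{t+1}=\pi_t\big[\eta_tX_g(\pi_t)+O(\eta_t^2)\big],\qquad X_g=-H^{-1}G_g=\tfrac\kappa d(1-qr_g)\iota+qH^{-1}\nabla r_g,\tag{5}$$

$$\ell(\pi_{t+1})-\ell(\pi_t)=\kappa\eta_t\big(1-K_g(\pi_t)\big)+O(\eta_t^2).\tag{6}$$

*The field $X_g$ is bounded. All constants depend only on $q$ and $d$.*

## 4 ANALYSES ON STEP SIZES, NOISE, AND CONVERGENCE

**Exact estimates.** We first remove all statistical error.

**Theorem 1** (Critical step size). *Let $\bar\pi_t\equiv\pi_E\in\Pi$ and $\sum_t\eta_t=\infty$.*

*(a) If $q\ge2$, then $\pi_t\to\pi_E$ from every $\pi_1$.*

*For $1<q<2$, put*

$$\eta_c=\frac1{qR}=\frac1q\big[q(2-q)^{2-q}\big]^{-d/2}.$$

*(b) If $\limsup_t\eta_t>\eta_c$, then $\pi_t\to\pi_E$ from every $\pi_1$.*

*(c) If $\sup_t\eta_t<\eta_c$, then evaporation occurs whenever $\det\Sigma_1$ is large enough. For each fixed $\Sigma_1$, it also occurs whenever $|m_1|$ is large enough.*

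For $1<q<2$, it is therefore the small steps that fail.

**Noisy estimates.** Now let the $\bar\pi_t$ be i.i.d. with $\mathbb EA(\bar\pi_t)<\infty$, and put $g=\mathbb E\,\bar\pi_t^\beta$. Then $F_g/\beta$ equals the expected cost $\mathbb ED_\Omega(\cdot\|\bar\pi_t)$ up to a constant. We impose the step size condition that Han et al. (2022) use for almost sure convergence:

$$\sum\nolimits_t\eta_t=\infty,\qquad\sum\nolimits_t\eta_t^2<\infty.\tag{7}$$

Our main example has the correct covariance and an unbiased mean:

$$\bar\pi_t=\mathcal N(m_E+\xi_t,\Sigma_E),\qquad\xi_t\sim\mathcal N(0,\Gamma).\tag{8}$$

A Gaussian convolution gives

$$g=c\,\mathcal N(m_E,S)^\beta,\qquad S=\Sigma_E+\beta\Gamma,\qquad c=\Big(\frac{\det\Sigma_E}{\det S}\Big)^{(2-q)/2}.\tag{9}$$

**Theorem 2** (Critical noise). *Let $1<q<2$, assume (7), and put $\theta=\sup_\Pi K_g$.*

*(a) If $\theta<1$, then evaporation occurs almost surely from every $\pi_1$. Moreover, almost surely, either $\pi_t=0$ for all large $t$, or $\ell(\pi_t)/\sum_{j<t}\eta_j\to\kappa$.*

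*In model (8), $\theta=c\,\Theta_*$, and the following also hold.*

*(b) If $\Gamma\ne0$, then evaporation has positive probability from every $\pi_1$.*

*(c) If $\theta>1$, let $s_1$ be the smaller root of $c\Theta(s)=1$ and $\pi_*=\mathcal N(m_E,s_1S)$. For $\pi_1$ in a neighborhood of $\pi_*$, we have $\Pr(\pi_t\to\pi_*)\ge1-C\sum_t\eta_t^2$. The neighborhood and $C$ do not depend on the step sizes.*

Part (c) shows that the threshold in (a) is sharp. When $\theta<1$, Equation (4) also shows that the expected cost has no stationary point in $\Pi$, so changing the optimizer cannot help. If the standard deviations are capped, every local minimizer has one of them at the cap.

The phenomenon is not particular to (8).

**Proposition 1** (Coordinatewise estimators). *Let $e$ be a random density on $\mathbb R$ that is not almost surely constant. Let each estimate be a product of $d$ independent copies of $e$. There is $q_0>1$ such that, for every $q\in(1,q_0)$, we have $\theta<1$ in all sufficiently large dimensions.*

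This covers the maximum likelihood fit of a diagonal Gaussian expert from fresh batches of any fixed size $n\ge2$. At $q=2$ the behavior changes completely.

**Theorem 3** (Robustness at $q=2$). *Let $q=2$ and assume (7). From every $\pi_1$, almost surely, the iterates stay in a compact subset of $\Pi$ and all their limit points are stationary for $F_g$. In model (8), $\pi_t\to\mathcal N(m_E,\Sigma_E+\Gamma)$ almost surely, for every $\Gamma$.*

## 5 NORMALIZED MIRROR DESCENT

Evaporation lowers the cost by shrinking $\|\pi\|_q$. We remove this possibility by comparing the normalized functions $\pi^\circ=\pi/\|\pi\|_q$:

$$\pi_{t+1}\in\operatorname*{argmin}_{\pi\in\Pi}\ \eta_tD_\Omega(\pi^\circ\|\bar\pi_t^\circ)+(1-\eta_t)D_\Omega(\pi^\circ\|\pi_t^\circ).\tag{10}$$

The normalization is borrowed from the pseudo-spherical score and the $\gamma$-divergence (Good, 1971; Fujisawa & Eguchi, 2008). The agent still receives $\psi_{\pi_{t+1}}$ and is still regularized by $\Omega$. The objective requires the same integrals as (1).

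**Theorem 4** (Convergence of the normalized update). *Let $q>1$, let the estimates be i.i.d., and assume (7). The minimum in (10) is attained. From every $\pi_1$, almost surely, the iterates stay in a compact subset of $\Pi$ and all their limit points are stationary for $\pi\mapsto\mathbb ED_\Omega(\pi^\circ\|\bar\pi_1^\circ)$. In model (8), for every $\Gamma$,*

$$\pi_t\to\mathcal N\big(m_E,\ \Sigma_E+(q-1)\Gamma\big)\quad\text{almost surely.}$$

This limit interpolates between those of the original update at $q=1$ and $q=2$.

## 6 WORKED EXAMPLES

### 6.1 ISOTROPIC NOISE

Let $\Gamma=\tau^2\Sigma_E$. Then $\theta<1$ exactly when $\tau>\tau_c$, where

$$\tau_c^2=\big(\Theta_*^{2/(d(2-q))}-1\big)/\beta.$$

Table 1 evaluates both thresholds at $q=1.5$, an index used for continuous control by Jeon et al. (2020).

Table 1: Thresholds at $q=1.5$, computed from the closed forms.

| $d$ | 2 | 3 | 6 | 8 | $\to\infty$ |
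|---|---|---|---|---|---|
| $\eta_c$ | 0.63 | 0.61 | 0.56 | 0.53 | 0 |
| $\tau_c$ | 2.56 | 1.76 | 1.10 | 0.95 | 1/2 |

With eight action coordinates, an estimation error of one expert standard deviation already makes evaporation certain.

### 6.2 AN EXPERT WITH FOUR MODES

Let $d=2$ and $q=1.6$. Let $\bar\pi_t\equiv\pi_E=\frac14\sum_j\varphi_j$, where the $\varphi_j$ are unit Gaussians centered at $(\pm\rho,0)$ and $(0,\pm\rho)$. As $\rho\to\infty$, we have $\|\pi_E^\beta-4^{-\beta}\sum_j\varphi_j^\beta\|_{1/\beta}\to0$.

By Lemma 2, each $K_{\varphi_j^\beta}$ is arbitrarily small outside a translate of a fixed compact set, and these translates become disjoint. Since $K_g$ is linear and bounded in $g$, we get $\limsup_\rho\theta\le4^{-\beta}\Theta_*<0.93$. For large $\rho$, Theorem 2(a) therefore gives evaporation from every start, although the expert is known exactly.

## 7 RELATED WORKS

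**Regularized IRL.** The closest work is Han et al. (2022), whose analysis builds on Lei & Zhou (2020). It uses finite action sets and an exact linear recursion for $\nabla\Omega$. Our theorems concern the Gaussian implementation, where that recursion is unavailable. The Gaussian integrals are due to Nielsen & Nock (2011) and Jeon et al. (2020). The latter also plot the one-dimensional divergence for $1\le q\le2$. We know of no earlier account of the thresholds above.

**Bregman centroids.** Without the Gaussian constraint, (1) is a sided Bregman centroid (Nielsen & Nock, 2009), or a quasi-arithmetic pool. Neyman & Roughgarden (2021) study when such pools exist for finitely many outcomes. Nielsen (2025) identifies centroids on curved families with Bregman projections and notes that they need not be unique. The divergence (2) is the density power divergence of Basu et al. (1998), who fit its second argument. Knoblauch et al. (2019) use such divergences as variational regularizers.

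**Mirror descent.** The natural gradient form of a small mirror step is well known (Raskutti & Mukherjee, 2015). The additional content of Lemma 4 is its uniformity, for global minimizers, over a noncompact family. Tomar et al. (2020) use Tsallis divergences in policy optimization. Li & Wei (2026) construct a mirror map for which policy mirror descent fails to converge on a finite bandit. Our stochastic approximation tools are classical (e.g., Bertsekas & Tsitsiklis, 2000).

## 8 DISCUSSION AND CONCLUSIONS

Among the indices $1\le q\le2$, only the endpoints make the Gaussian update converge almost surely under the noise model (8). For the interior indices, normalization restores convergence.

The results concern the exact update at one state. They do not model the state discriminator of MD-AIRL, shared network parameters, or the dynamics under variance clipping, so they do not dispute the reported experiments. We have not treated the boundary cases $\eta_t\equiv\eta_c$ and $\theta=1$, noisy estimates in (1) for $q>2$, or rates of convergence.

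## REFERENCES

A. Basu, I. Harris, N. Hjort, M. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 1998.

D. Bertsekas, J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.

H. Fujisawa, S. Eguchi. Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.*, 2008.

M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

I. J. Good. Comment on "Measuring information and uncertainty." In *Foundations of Statistical Inference*, 1971.

D.-S. Han, H. Kim, H. Lee, J.-H. Ryu, B.-T. Zhang. Robust imitation via mirror descent inverse reinforcement learning. *NeurIPS*, 2022.

W. Jeon, C.-Y. Su, P. Barde, T. Doan, D. Nowrouzezahrai, J. Pineau. Regularized inverse reinforcement learning. arXiv:2010.03691, 2020.

J. Knoblauch, J. Jewson, T. Damoulas. Generalized variational inference. arXiv:1904.02063, 2019.

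Y. Lei, D.-X. Zhou. Convergence of online mirror descent. *Appl. Comput. Harmon. Anal.*, 2020.

W. Li, K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

E. Neyman, T. Roughgarden. From proper scoring rules to max-min optimal forecast aggregation. arXiv:2102.07081, 2021.

F. Nielsen. Curved representational Bregman divergences and their applications. arXiv:2504.05654, 2025.

F. Nielsen, R. Nock. Sided and symmetrized Bregman centroids. *IEEE Trans. Inf. Theory*, 2009.

F. Nielsen, R. Nock. On Rényi and Tsallis entropies and divergences for exponential families. arXiv preprint, 2011.

G. Raskutti, S. Mukherjee. The information geometry of mirror descent. *IEEE Trans. Inf. Theory*, 2015.

M. Tomar, L. Shani, Y. Efroni, M. Ghavamzadeh. Mirror descent policy optimization. arXiv:2005.09814, 2020.

# A PROOFS

An affine change of actions multiplies all divergences by the same constant. We use this to standardize Gaussian targets. A function $f$ is *tame on* $U\subset\Pi$ if, for some $\rho>0$, the first two derivatives of $x\mapsto f(\pi[x])$ are bounded uniformly over $\pi\in U$ and $|x|\le\rho$.

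## A.1 PROOFS OF LEMMAS 1–4

*Proof of Lemma 1.* Hölder's inequality gives $F_g\ge A-q\|g\|_{q/\beta}A^{1/q}$. An upper bound on $F_g$ therefore bounds $A$ above and $\det\Sigma$ below.

Suppose a sequence with such a bound leaves every compact set. Along a subsequence, either the largest eigenvalue of $\Sigma$ diverges, or $\Sigma$ stays bounded and $|m|\to\infty$. In both cases the mass of each ball tends to zero, so the subsequence tends weakly to zero in $L^q$. Hence $\langle\pi,g\rangle\to0$ and $\liminf F_g\ge0=F_g(0)$ along it. This proves attainment and both compactness claims.

For the last claim, $\Phi_t=F_h$ with $h=\eta_t\bar\pi_t^\beta+(1-\eta_t)\pi_t^\beta$. By (3), as $s\to\infty$, $r_h(\mathcal N(0,sI))$ tends to $\infty$ if $q>2$ and to $2^{d/2}$ if $q=2$. Thus $\min\Phi_t<0=\Phi_t(0)$. □

*Proof of Lemma 2.* Hölder's inequality gives $|\langle\pi,g\rangle|\le\|\pi\|_{1/(2-q)}\|g\|_{1/\beta}$, and direct integration gives $\|\pi\|_{1/(2-q)}=RA(\pi)$. Also $|K_g(\mathcal N(m,\Sigma))|\le Cr_{|g|}(\mathcal N(m,2\Sigma))$, so it remains to show that $r_g$ tends to zero.

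For any $q>1$, if $\Sigma$ has eigenvalues $s_i$, then

$$r_{\varphi^\beta}(\pi)=\exp\Big(-\frac\beta2m^{\mathsf T}(I+\beta\Sigma)^{-1}m\Big)\prod_{i=1}^d\Big(\frac{qs_i^\beta}{1+\beta s_i}\Big)^{1/2}.\tag{11}$$

For $\beta<1$, each factor of the product is bounded and tends to zero at both ends of $(0,\infty)$. So (11) tends to zero as $\pi$ leaves every compact set. A bounded, compactly supported $g$ satisfies $|g|\le C\varphi^\beta$, and such functions are dense in $L^{1/\beta}$. The Hölder bound extends the conclusion to all $g$. □

*Proof of Lemma 3.* Take $m_0=0$ and $S=I$. Part (a) follows from (11) and the strict convexity of $y\mapsto\log(1+\beta e^y)$.

Under the density proportional to $\pi\varphi^\beta$, the vector $z$ has covariance $(I+\beta\Sigma)^{-1}$, and it has mean zero if $m=0$. With $k_i=\beta s_i/(1+\beta s_i)$, this gives

$$K_g(\pi)\le\frac{cq}{\beta d}\Big(\sum_ik_i\Big)\prod_i\big(q\beta^{-\beta}k_i^\beta(1-k_i)^{1-\beta}\big)^{1/2},\tag{12}$$

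with equality if $m=0$. In particular $K_g(p_s)=c\Theta(s)$.

By (11), a stationary point has $m=0$. Differentiating in $\log s_i$ then gives $qr_g\,s_i/(1+\beta s_i)=1$ for each $i$. Hence the $s_i$ are equal and $c\Theta(s)=1$. Conversely, symmetry makes $\nabla F_g(p_s)$ a multiple of $\iota$, which vanishes by (4) when $c\Theta(s)=1$. This proves (b).

The shape of $\Theta$ and the value of $s_*$ follow from

$$\frac{\mathrm d\log\Theta}{\mathrm d\log s}=1+\frac{d\beta}2-\Big(1+\frac d2\Big)\frac{\beta s}{1+\beta s}.$$

For $\beta<1$, the function $k^\beta(1-k)^{1-\beta}$ is log-concave. Replacing the $k_i$ by their average can only increase the right side of (12), and turns it into a value of $c\Theta$. This proves (c). □

*Proof of Lemma 4.* Write $\pi=\pi_t$ and $\eta=\eta_t$. We have $r_g(\pi[x])=r_{g'}(\varphi[x])$, where $g'(z)=(\det\Sigma)^{\beta/2}g(m+\Sigma^{1/2}z)$ has the same $L^{1/\beta}$ norm as $g$. The first two derivatives of $\varphi[x]/A(\varphi[x])$ are bounded in $L^{1/(2-q)}$ for $|x|\le1$. Hence $r_g$ is tame on $\Pi$, uniformly over $\|g\|_{1/\beta}\le1$.

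Put
$$\alpha(x)=e^{-\beta\operatorname{tr}V/2},\qquad f(x)=\alpha(x)\big(1-qr_g(\pi[x])\big),\qquad\Delta(x)=\frac{\beta D_\Omega(\varphi[x]\|\varphi)}{A(\varphi)}.$$
Then $\nabla f(0)=G_g(\pi)$ and

$$\Phi_t(\pi[x])/A(\pi)=(1-\eta)(\Delta(x)-\beta)+\eta f(x).$$

For small $\eta$ this is negative at $x=0$, so the minimizer is a Gaussian $\pi[x]$.

Lemma 2 gives $|f|\le(1+qR)\alpha$ everywhere. Hölder's inequality gives $\Delta\ge\alpha-q\alpha^{1/q}+\beta$, so $\alpha\le C(1+\Delta)$. Comparing the minimizer with $x=0$ yields $(1-\eta)\Delta(x)\le C\eta(1+\Delta(x))$, and thus $\Delta(x)=O(\eta)$. By Lemma 1, $\{\Delta\le\beta/2\}$ is compact, and $\Delta$ vanishes only at zero. Therefore $x\to0$ as $\eta\to0$, uniformly in $\pi$ and $g$.

Let $H=\nabla^2\Delta(0)$. The score of $\varphi[x]$ at zero in direction $x$ is $v^{\mathsf T}z+\frac12(z^{\mathsf T}Vz-\operatorname{tr}V)$. Its second moment under $\mathcal N(0,I/q)$, multiplied by $q\beta$, is

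$$x\cdot Hx=\beta|v|^2+\frac\beta{2q}|V|^2+\frac{\beta^3}{4q}(\operatorname{tr}V)^2.$$

Thus $H$ is positive definite and $H\iota=\frac{\beta d}{2\kappa}\iota$. The first-order condition reads
$$(1-\eta)\big(Hx+O(|x|^2)\big)=-\eta\big(G_g+O(|x|)\big).$$
It gives $x=-\eta H^{-1}G_g+O(\eta^2)$. Substituting $G_g=-\frac\beta2(1-qr_g)\iota-q\nabla r_g$ proves (5). Finally, $\ell(\pi[x])-\ell(\pi)=\iota\cdot x$, so (6) follows from (4). □

## A.2 PROOF OF THEOREM 1

We need one fact about the index $q=2$.

**Lemma 5.** *Let $q=2$ and let $g$ be a probability density. For each $\varepsilon>0$, $\partial r_g$ has a positive lower bound on $\{\varepsilon\le r_g\le1\}$.*

*Proof.* Write $z=Ba+b$ and $Y=|z|^2/2$. Then $r_g=2^{d/2}\int e^{-Y}g$ and $\partial r_g=2^{d/2}\int Ye^{-Y}g$.

If $(B,b)$ diverges, pass to a subsequence on which its direction converges. A nonzero affine map vanishes only on a null set, so $Y\to\infty$ almost everywhere and $r_g\to0$. Thus $(B,b)$ is bounded on the given set. If $\partial r_g\to0$ there, a limit point $(B,b)$ has $Y=0$ almost everywhere with respect to $g$. This forces $r_g\to2^{d/2}>1$ along a subsequence, a contradiction. □

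Take $\pi_E=\varphi$ and $g=\varphi^\beta$, and drop the subscript $g$. Comparing the minimizer in (1) with $\pi_t[x]$, for $|x|\le1$, gives
$$F(\pi_{t+1})\le F(\pi_t)+A(\pi_t)\big(G(\pi_t)\cdot x+C|x|^2/\eta_t\big).$$
Take $C\ge|G(\pi_t)|$ and $x=-\eta_tG(\pi_t)/(2C)$. Then

$$F(\pi_{t+1})\le F(\pi_t)-c_0\eta_tA(\pi_t)|G(\pi_t)|^2.\tag{13}$$

The constant $c_0>0$ is uniform on compact sets, and uniform on $\Pi$ if $q\le2$. Comparison with $\pi_t$ shows that $F(\pi_{t+1})\le F(\pi_t)$ also when $\pi_t=0$.

**Compact paths.** If the iterates eventually stay in a compact set, (13) and $\sum\eta_t=\infty$ give a subsequence tending to a stationary point. If that point is $\varphi$, monotonicity gives $D_\Omega(\pi_t\|\varphi)\to0$, and so $\pi_t\to\varphi$.

By Lemma 3, $\varphi$ is the only stationary point when $q\ge2$. When $q<2$ there is one more, $p_{s_2}$ with $s_2>s_*$. By (4), $F(p_s)$ decreases to zero on $s>s_2$, so $F(p_{s_2})>0$. Lemma 1 now shows that $\pi_t\to\varphi$ as soon as some $F(\pi_t)$ is negative. In (a) and (b), we may therefore assume that $F(\pi_t)\ge0$ for all $t$.

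**Part (a).** Here $r(\pi_t)\le1/q$. Put $u_t=(\ell(\pi_{t+1})-\ell(\pi_t))/d$. If $u_t\le0$, then $A$ does not decrease and $F$ does not increase. Since $1-qr=F/A$, we get $r(\pi_{t+1})\ge r(\pi_t)$.

If $u_t>0$, let $\pi'=\pi_t[u_t\iota]$. It has the same determinant as $\pi_{t+1}$, so Lemma 3(a) gives $F_{\pi_t^\beta}(\pi')\le F_{\pi_t^\beta}(\pi_{t+1})$. Minimality of $\pi_{t+1}$ then forces $r(\pi_{t+1})\ge r(\pi')$. By (3), dilation increases $r$. Hence $r(\pi_t)$ is nondecreasing in both cases.

Along each dilation from $\pi_t$ to $\pi'$, the value of $r$ lies in $[r(\pi_1),1/q]$. On this range $\partial r\ge b$ for some $b>0$. This follows from Lemma 5 if $q=2$, and from $\partial r\ge\frac d2(q-2)r$ if $q>2$. Therefore $b\sum_t\max(u_t,0)\le1/q$.

It follows that $\ell(\pi_t)$ is bounded above, so $\langle\pi_t,g\rangle=r(\pi_t)A(\pi_t)$ is bounded away from zero. By Lemma 1, the path stays in a compact set, and hence converges to $\varphi$.

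**Part (b).** Since $\pi_t$ minimizes $F_{\pi_t^\beta}$,

$$0\le\Phi_t(\pi_t)-\min\Phi_t\le F(\pi_t)-F(\pi_{t+1})\to0.\tag{14}$$

Choose a subsequence with $\eta_t\to\eta>\eta_c$ on which $\pi_t$ either tends to some $p\in\Pi$ or leaves every compact subset of $\Pi$. In the first case, (13) makes $p$ stationary, and $F(p)\ge0$ gives $p=p_{s_2}$. In the second case, Lemma 2 and (4) bound $|G|$ away from zero along the nonzero terms. Then (13) gives $A(\pi_t)\to0$, and we put $p=0$.

In both cases $\pi_t\to p$ in $L^q$ along the subsequence. By (14), $p$ minimizes

$$\Phi(\pi)=\big[A(\pi)-q\eta\langle\pi,g\rangle\big]-q(1-\eta)\langle\pi,p^\beta\rangle.$$

Let $s_0=1/(2-q)<s_*$. By (11), $r(p_{s_0})=R$, so the bracket is negative at $p_{s_0}$. At $p$ it is at least $F(p)\ge0$. Also $\langle p_{s_0},p^\beta\rangle\ge\langle p,p^\beta\rangle$, because $p$ is either zero or a wider centered Gaussian. Thus $\Phi(p_{s_0})<\Phi(p)$, a contradiction.

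**Part (c).** Put $\delta=1-\sup_t\eta_t/\eta_c>0$. Lemma 2 gives
$$\Phi_t(\pi)\ge A(\pi)\big(\delta-q\,r_{\pi_t^\beta}(\pi)\big).$$
Since $\min\Phi_t\le0$, the point $0$ is absorbing. A nonzero successor satisfies $r_{\pi_t^\beta}(\pi_{t+1})\ge\delta/q$. By Lemma 2, it has the form $\pi_t[x]$ with $x$ in a fixed compact set $Q$. In particular $A(\pi_{t+1})\le C_1A(\pi_t)$ for some $C_1\ge1$.

Let $U=\{qr\le\frac12,\ K\le\frac12\}$. By Lemma 2, $U$ contains the complement of a compact set, and hence a set $\{A\le a_0\}$. On $U$ we have $A/2\le F\le A$. Equations (4) and (13) give some $c_1\in(0,1)$ such that

$$F(\pi_{t+1})\le(1-c_1\eta_t)F(\pi_t)\quad\text{whenever }\pi_t\in U.\tag{15}$$

The set $U_0=\{\pi\in U:F\le a_0/(2C_1)\}\cup\{0\}$ is invariant. Indeed, a successor has $A\le a_0$ and no larger value of $F$. Once the path enters $U_0$, (15) gives $A(\pi_t)\to0$. Every Gaussian with a large enough determinant lies in $U_0$.

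Finally, fix $\Sigma_1$ and choose $N$ with $A(\pi_1)\prod_{t<N}(1-c_1\eta_t)\le a_0/(2C_1)$. The steps lie in $Q$. Unless the path hits zero, the pairs $(m_t-m_1,\Sigma_t)$ for $t\le N$ therefore lie in a compact set independent of $m_1$. For large $|m_1|$ these iterates all lie in $U$, and (15) gives $\pi_N\in U_0$. □

## A.3 TOOLS FOR NOISY ESTIMATES

Assume (7). Suppose that, from some deterministic time on, the iterates are Gaussian and $\pi_{t+1}=\pi_t[\eta_tX_t+O(\eta_t^2)]$. Suppose also that $X_t$ is uniformly bounded and has conditional mean $X(\pi_t)$ given the past. Write $\mathcal Lf=\nabla f\cdot X$. For the update (1), Lemma 4 provides this expansion with $X=X_g$, since $X_g$ is affine in $g$.

**Lemma 6.** *For each smooth $f$, the following hold almost surely.*

*(a) If $f$ is tame on $U$, then $\sum_t\mathbf 1\{\pi_t\in U\}\,[f(\pi_{t+1})-f(\pi_t)-\eta_t\mathcal Lf(\pi_t)]$ converges, where the sum starts at a sufficiently large time.*

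*(b) Let $f$ be tame on $\Pi$. If $\mathcal Lf(\pi_t)\ge0$ whenever $f(\pi_t)\le b$, then $\inf_tf(\pi_t)>-\infty$. If these drifts have a positive lower bound along the path, then $\liminf_tf(\pi_t)\ge b$.*

*(c) Suppose that, on each compact set, $\mathcal Lf$ is at least a positive multiple of $|\nabla f|^2$. If the path stays in a compact set, then $\nabla f(\pi_t)\to0$.*

*Proof.* By Taylor's formula, each summand in (a) is a martingale difference of size $O(\eta_t)$ plus an error $O(\eta_t^2)$. The martingale is bounded in $L^2$ and the errors are summable.

For (b), part (a) gives $f(\pi_{t'})-f(\pi_t)=\sum_{j=t}^{t'-1}\eta_j\mathcal Lf(\pi_j)+o(1)$ as $t\to\infty$, uniformly in $t'>t$. The increments of $f(\pi_t)$ tend to zero. Hence late excursions below $b$ begin and remain above $b-o(1)$. An infinite excursion is bounded below in the first case and impossible in the second.

For (c), apply (a) to a countable exhaustion by compact sets. With $y_t=|\nabla f(\pi_t)|^2$, we get $\sum\eta_ty_t<\infty$, so $\liminf y_t=0$. Since $|y_{t+1}-y_t|=O(\eta_t)$, each late passage from $\varepsilon$ to $2\varepsilon$ adds a fixed positive amount to this sum. Thus $y_t\to0$. □

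**Lemma 7.** *Let $h\ge0$ be nonzero and $b\ge0$. Suppose $f(\pi)=(\det\Sigma)^{-b}\int e^{-|z|^2/2}h$ is bounded on $\Pi$. Then $\log\log(M/f)$ is tame on $\Pi$ for a suitable constant $M$.*

*Proof.* Put $Y=|z|^2/2$, and let $w$ be the density proportional to $e^{-Y}h$. Take $M=e\,2^{db}\sup f$ and $W=\log(M/f)\ge1$. Then
$$\mathbb E_we^{Y/2}=2^{db}f(\mathcal N(m,2\Sigma))/f(\pi)\le e^{W-1}.$$
Since $(1+\log y)^2$ is concave on $[1,\infty)$, Jensen's inequality gives $\mathbb E_w(1+Y/2)^2\le W^2$.

In the chart $x$, for $|x|\le1$, the first two derivatives of $Y$ are bounded by $C(1+Y)$, and $\ell$ is affine. The first two derivatives of $W$ are therefore bounded by $CW$ and $CW^2$, respectively. Those of $\log W$ are bounded. □

## A.4 PROOFS OF THEOREM 2 AND PROPOSITION 1

Choose $t_0$ such that $\eta_t<\min(\eta_0,\eta_c)$ for $t\ge t_0$. If $\pi_{t_0}=0$, the path remains zero, because then $\Phi_t\ge(1-q\eta_tR)A$. Otherwise it remains Gaussian by Lemma 4, and we consider this case.

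**Part (a).** Equation (6) and Lemma 6(a) give, almost surely,

$$\ell(\pi_t)=\kappa\sum_{t_0\le j<t}\eta_j\big(1-K_g(\pi_j)\big)+O(1).$$

Since $K_g\le\theta<1$, this tends to infinity. Lemma 2 then gives $K_g(\pi_t)\to0$, which yields the stated limit. In model (8), the identity $\theta=c\Theta_*$ follows from (9) and Lemma 3.

**Part (b).** Enlarge $t_0$ so that the error in (6) is at most $\kappa\eta_t/4$. We may assume that $\pi_{t_0}\ne0$ almost surely. Choose $b$ with $\Pr(\ell(\pi_{t_0})\ge-b)>0$. By Lemma 2, choose $L$ such that $K_g\le\frac12$ on $\{\ell\ge L\}$.

Given $\pi_t$, Lemma 2 shows that $K_{\bar\pi_t^\beta}(\pi_t)\le\frac12$ whenever $|\xi_t|$ is large. This event has positive conditional probability, and it raises $\ell$ by at least $\kappa\eta_t/4$. Thus $\Pr(\ell(\pi_{t_1})\ge L+1)>0$ for every sufficiently large $t_1$.

While $\ell(\pi_t)\ge L$, its increment is at least $\kappa\eta_t/4+\eta_t\zeta_t$, where $\zeta_t=\kappa(K_g-K_{\bar\pi_t^\beta})(\pi_t)$ is a bounded martingale difference. For large $t_1$, the martingale maximal inequality shows that all partial sums of $\sum_{t\ge t_1}\eta_t\zeta_t$ exceed $-1$ with conditional probability at least $\frac12$. On that event, induction keeps $\ell(\pi_t)\ge L$, and $\ell(\pi_t)\to\infty$.

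**Part (c).** By (4), $s_1$ is a strict local minimum of $s\mapsto F_g(p_s)$. By Lemma 3(a), $\pi_*$ is then a strict local minimum on $\Pi$. Choose a compact neighborhood $N$ in which it is the only stationary point and the unique minimizer. Choose an open neighborhood $N'$ whose closure lies in the interior of $N$. For some $\delta>0$, we have $F_g\ge F_g(\pi_*)+3\delta$ on $N\setminus N'$.

Let $\pi_1\in N'$ with $F_g(\pi_1)<F_g(\pi_*)+\delta$. We may assume that $\sum\eta_t^2$ is small, since otherwise the bound is trivial for large $C$. Then Lemma 4 applies at all times, steps from $N'$ land in $N$, and the Taylor errors in $F_g$ up to the exit from $N'$ total at most $\delta$.

The drift is $\mathcal LF_g=-A\,G_g\cdot H^{-1}G_g\le0$. An exit therefore requires the stopped martingale part to reach $\delta$, which has probability at most $C\sum\eta_t^2$. If there is no exit, Lemma 6(c) applied to $-F_g$ gives $\pi_t\to\pi_*$. □

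*Proof of Proposition 1.* Put $M_\beta=\int(\mathbb Ee^\beta)^{1/\beta}$. For $\beta\le\frac12$, the power mean inequality gives $M_\beta\le M_{1/2}<1$. The last inequality is strict because $e$ is not constant. By Lemma 2 and independence,

$$\theta\le\frac q\beta\sup r_g\le\frac q\beta\big(R^{1/d}M_\beta^\beta\big)^d.$$

Now $\log R^{1/d}=\frac12[\log(1+\beta)+(1-\beta)\log(1-\beta)]=O(\beta^3)$, whereas $\log M_\beta^\beta\le\beta\log M_{1/2}$. For small $\beta$, the base of the $d$-th power is less than one. □

## A.5 PROOF OF THEOREM 3

Here $g$ is a probability density in $L^2$, and all iterates are Gaussian. Drop the subscript $g$. By (5), for some $c_2>0$,

$$\mathcal Lr=\tfrac\kappa d(1-2r)\,\partial r+2\nabla r\cdot H^{-1}\nabla r\ \ge\ \tfrac\kappa d(1-2r)\,\partial r+c_2(\partial r)^2.$$

We have $\partial r\ge0$ everywhere. Lemma 5 with $\varepsilon=\frac12$ therefore gives $\delta\in(0,\frac12)$ such that

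$$\mathcal Lr\ge\tfrac{c_2}2(\partial r)^2\quad\text{on }\{r\le\tfrac12+\delta\}.\tag{16}$$

The following three steps hold almost surely.

1. By Lemma 7, $-\log\log(M/r)$ is tame. It is an increasing function of $r$, so its drift is nonnegative on $\{r\le\frac12\}$. Lemma 6(b) gives $\inf_tr(\pi_t)>0$.

2. By Lemma 5, the right side of (16) is now bounded away from zero at the times when $r(\pi_t)\le\frac12+\delta$. Lemma 6(b), applied to $r$, gives $\liminf_tr(\pi_t)\ge\frac12+\delta$.

3. The function $\log(-F)=\log A+\log(2r-1)$ is tame on $\{r\ge\frac12+\frac\delta2\}$. Its drift there is nonnegative, since $\mathcal LF\le0$. By Lemma 6(a), it is eventually bounded below along the path.

Thus $F(\pi_t)\le-\varepsilon$ for all large $t$ and some random $\varepsilon>0$. Lemma 1 gives compactness, and Lemma 6(c) gives stationarity of the limit points. In model (8), we have $c=1$, so Lemma 3 leaves only the stationary point $\mathcal N(m_E,\Sigma_E+\Gamma)$. □

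## A.6 PROOF OF THEOREM 4

For $h\ge0$ with $\|h\|_{q/\beta}\le1$, put $J_h(\pi)=\langle\pi^\circ,h\rangle\in[0,1]$. For a density $p$, put $\hat p=(p^\circ)^\beta$. Then $\beta D_\Omega(\pi^\circ\|p^\circ)=q(1-J_{\hat p}(\pi))$. With $h_t=(\bar\pi_t^\circ)^\beta$, the update (10) maximizes $\eta_tJ_{h_t}+(1-\eta_t)J_{\hat\pi_t}$.

From (11),

$$J_{\hat\varphi}(\pi)=\exp\Big(-\frac\beta2m^{\mathsf T}(I+\beta\Sigma)^{-1}m\Big)\prod_i\Big(\frac{qs_i^{\beta/q}}{1+\beta s_i}\Big)^{1/2}.\tag{17}$$

Since $0<\beta/q<1$ for every $q>1$, this tends to zero outside compact sets. The approximation argument of Lemma 2, now in $L^{q/\beta}$, gives the same conclusion for every $J_h$. Hence the sets $\{J_h\ge\varepsilon\}$ are compact, and the optimum in (10) is attained.

Let $j(x)=J_{\hat\varphi}(\varphi[x])$. By (17), its only stationary point is its maximum $j(0)=1$, and
$$-\log j(x)=\frac\beta{2q}|v|^2+\frac\beta{4q^2}|V|^2+O(|x|^3).$$
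Thus $\tilde H=-\nabla^2j(0)$ is positive definite. If $\pi_{t+1}=\pi_t[x]$, comparison with $x=0$ gives $(1-\eta_t)(1-j(x))\le\eta_t$. So $x\to0$ uniformly as $\eta_t\to0$.

The substitution $h\mapsto(\det\Sigma)^{\beta/(2q)}h(m+\Sigma^{1/2}\,\cdot\,)$ preserves the $L^{q/\beta}$ norm. As in Lemma 4, it shows that $J_h$ is tame on $\Pi$, uniformly in $h$. The first-order condition now gives

$$x=\eta_t\tilde H^{-1}\nabla J_{h_t}(\pi_t)+O(\eta_t^2).$$

Put $h=\mathbb Eh_t$. The setting of Appendix A.3 applies, with $\mathcal LJ_h=\nabla J_h\cdot\tilde H^{-1}\nabla J_h\ge0$. Up to a constant factor, $J_h$ has the form in Lemma 7 with $b=1/(2q)$. Applying Lemma 6(b) to $-\log\log(M/J_h)$ gives $\inf_tJ_h(\pi_t)>0$ almost surely. The path therefore stays in a compact set, and Lemma 6(c) makes all its limit points stationary for $J_h$.

In model (8), $\|\bar\pi_t\|_q$ is constant, so (9) shows that $h$ is proportional to $\mathcal N(m_E,S)^\beta$. By (17), the only stationary point is $\mathcal N(m_E,S)$, where $S=\Sigma_E+(q-1)\Gamma$. □
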